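# A Short Convergence Proof for Distributed Inexact Newton-type Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed inexact Newton-type pursuit (DINPS) averages the sparse solutions of local subproblems and then truncates the average. Liu et al. (2019) showed that, for restricted strongly convex losses with restricted Lipschitz Hessian, it converges linearly down to the level of statistical error. We give a short, self-contained proof of this theorem under the same hypotheses and with the same number of rounds. The error constant improves from 7.62 to 6. The proof needs no deviation bound for hard thresholding. Instead, a Pythagorean inequality shows that the error of the truncated average is at most $\sqrt2$ times the error of one of the workers. Each round then reduces to a single scalar inequality.

## 1 Introduction

Suppose that $m$ machines hold local losses $F_1,\dots,F_m$ and jointly seek a solution of

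$$\min_{w\in\mathbb R^p}F(w):=\frac1m\sum_{j=1}^mF_j(w),\qquad\text{s.t. }\|w\|_0\le k. \tag{1}$$

The DINPS method of Liu et al. (2019) adapts the approximate Newton method DANE (Shamir et al., 2014) to this non-convex problem. Its main guarantee, Theorem 2 of that paper, bounds the distance from the iterates to a sparse target $\bar w$. That theorem is the subject of this note.

### 1.1 Related work and motivation

**Distributed approximate Newton-type methods.** Each DANE worker minimizes its own loss after a linear correction by the global gradient. When the local and global Hessians are close, strong convexity and a Taylor expansion show that every worker moves toward the target. Without constraints, averaging preserves this progress. In DINPS the average $u$ must also be truncated to its $k$ largest entries, and truncation can increase the error.

**Bounds for hard thresholding.** The usual remedy is an inequality

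$$\|\mathrm H_k(u)-\bar w\|\le c\,\|u-\bar w\|\qquad\text{for all }u\in\mathbb R^p. \tag{2}$$

The triangle inequality gives $c=2$. Shen & Li (2017) proved that the best uniform constant is $(1+\sqrt5)/2<1.62$, and Zhao & Luo (2020, Lemmas 2.1 and 2.2) gave another proof. Both arguments partition the coordinates by the supports of $\bar w$ and $\mathrm H_k(u)$, compare retained with discarded entries, and solve an extremal problem.

**Motivation.** Under the hypotheses of the DINPS theorem, the local estimate contracts by the factor $\theta/1.62$, where $\theta\in(0,1)$ is the claimed rate. Combining it with $c=2$ loses this rate, and gives no contraction when $\theta\ge0.81$. This route therefore needs essentially the sharp form of (2). The constants of Liu et al. and their citation of Shen & Li indicate that it is the route they take; their supplement was not available to us. We know of no other published proof of the theorem.

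### 1.2 Overview of our approach and contribution

Inequality (2) treats $u$ as an arbitrary vector. In DINPS, however, $u$ is an average of vectors that are *already $k$-sparse*, so $\mathrm H_k(u)$ is at least as close to $u$ as any of them. Seen from $u$, one of these vectors makes a right or obtuse angle with $\bar w$. The error of that worker controls both the error of the average and the cost of truncation (Lemma 1).

This observation replaces both the averaging estimate and the sharp thresholding theorem. It involves no partition of coordinates and no extremal problem, and its factor $\sqrt2$ is smaller than any uniform constant possible in (2). The rest of the proof is the standard estimate for a DANE worker, which we derive in full. The same argument also proves the quadratic result, Theorem 1 of Liu et al.

### 1.3 Notation and organization

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\nabla^2_{SS}f$ for the principal block of the Hessian indexed by $S$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The operator $\mathrm H_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. Since this discards the smallest possible sum of squares, $\mathrm H_k(u)$ is a nearest $k$-sparse vector to $u$.

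**Organization.** Section 2 recalls the method and Section 3 states the results. Section 4 credits related ideas and Section 5 concludes. The appendices contain the complete proofs.

## 2 The DINPS Method

The theorems concern the method with proximal parameter $\gamma=0$, so we state it in that form.

> **Algorithm 1: DINPS (Liu et al., 2019) with $\gamma=0$**
>
> **Input:** losses $F_j$, sparsity levels $\bar k\le k$, parameters $\eta>0$ and $\epsilon\ge0$, and a $k$-sparse vector $w^{(0)}$.
>
> **For** $t=1,2,\dots$:
>
> 1. Each worker $j$ forms
> $$P_j(v)=F_j(v)+\langle\eta\nabla F(w^{(t-1)})-\nabla F_j(w^{(t-1)}),\,v\rangle.$$
> 2. It returns a $k$-sparse $w_j^{(t)}$ with $P_j(w_j^{(t)})\le P_j(v)+\epsilon$ for every $\bar k$-sparse $v$.
> 3. The master sets $w^{(t)}=\mathrm H_k\big(\frac1m\sum_jw_j^{(t)}\big)$.

## 3 Analysis for Convex Functions

### 3.1 Preliminaries

**Definition 1** (Restricted Strong Convexity). *A differentiable $f$ is restricted $\mu_s$-strongly convex, where $\mu_s>0$, if*

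$$f(v)-f(v')-\langle\nabla f(v'),v-v'\rangle\ge\tfrac{\mu_s}2\|v-v'\|^2\qquad\text{whenever }\|v-v'\|_0\le s.$$

**Definition 2** (Restricted Lipschitz Hessian). *A twice continuously differentiable $f$ has $\beta_s$-RLH if*

$$\|\nabla^2_{SS}f(v)-\nabla^2_{SS}f(v')\|\le\beta_s\|v-v'\| \tag{3}$$

*whenever $\|v-v'\|_0\le s$ and $S=\mathrm{supp}(v)\cup\mathrm{supp}(v')$.*

Inequality (3) then holds for every $S$ of size at most $s$ that contains both supports. To see this, add the same small number to all entries of $v$ and $v'$ indexed by $S$, and let it tend to zero.

The following lemma handles averaging and truncation together.

**Lemma 1.** *Let $w_1,\dots,w_m$ be $k$-sparse vectors with mean $u$. For every $\bar w\in\mathbb R^p$ there is an index $j$ such that*

$$\|\mathrm H_k(u)-\bar w\|\le\sqrt2\,\|w_j-\bar w\|.$$

*Proof.* See Appendix A. □

From now on, $\bar w$ is a $\bar k$-sparse target with $\bar k\le k$, and $\theta\in(0,1)$. We abbreviate

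$$e_t=\|w^{(t)}-\bar w\|,\qquad \sigma=\frac{\eta\sqrt k\,\|\nabla F(\bar w)\|_\infty}{\mu_{3k}},\qquad \delta=\max_j\|\nabla^2F_j(\bar w)-\eta\nabla^2F(\bar w)\|.$$

### 3.2 Results for quadratic objective functions

For quadratic losses the starting point may be any $k$-sparse vector.

**Theorem 1.** *Let each $F_j$ be quadratic and restricted $\mu_{3k}$-strongly convex. Suppose that*

$$\delta\le\frac{\theta\mu_{3k}}{3.24},\qquad \epsilon\le\frac{k\eta^2\|\nabla F(\bar w)\|_\infty^2}{5.29\,\mu_{3k}}.$$

*Then the iterates of Algorithm 1 satisfy*

$$e_t\le\theta^te_0+\frac{5\sigma}{1-\theta}\qquad\text{for all }t\ge0. \tag{4}$$

*In particular,*

$$\|w^{(t)}-\bar w\|\le\frac{6\,\eta\sqrt k\,\|\nabla F(\bar w)\|_\infty}{(1-\theta)\mu_{3k}}\qquad\text{once}\qquad t\ge\frac1{1-\theta}\log\frac{\mu_{3k}\|w^{(0)}-\bar w\|}{\eta\sqrt k\,\|\nabla F(\bar w)\|_\infty}. \tag{5}$$

*Proof.* See Appendix B. □

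The round count in (5) presumes $\nabla F(\bar w)\ne0$. If $\nabla F(\bar w)=0$, then (4) gives linear convergence to $\bar w$ itself.

### 3.3 Results for objective functions with RLH

The next statement is the main theorem of Liu et al., with the constant 6 in place of 7.62. If $\beta_{3k}=0$, the bounds with $\beta_{3k}$ in the denominator are read as $+\infty$.

**Theorem 2.** *Suppose that:*

**(a)** *each $F_j$ is restricted $\mu_{3k}$-strongly convex and has $\beta_{3k}$-RLH;*

**(b)** *the Hessian discrepancy, the gradient at the target and the local tolerance satisfy*

$$\delta\le\frac{\theta\mu_{3k}}{6.48},\qquad \|\nabla F(\bar w)\|_\infty\le\frac{\theta(1-\theta)\mu_{3k}^2}{21.45\,\eta(1+\eta)\beta_{3k}\sqrt k},\qquad \epsilon\le\frac{k\eta^2\|\nabla F(\bar w)\|_\infty^2}{5.29\,\mu_{3k}};$$

**(c)** *the starting point satisfies* $\displaystyle\|w^{(0)}-\bar w\|\le\frac{\theta\mu_{3k}}{3.24(1+\eta)\beta_{3k}}$.

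*Then the iterates of Algorithm 1 satisfy (4) and (5).*

*Proof.* See Appendix B. □

**Remark 1.** Lemma 1 holds, with the same proof, for nearest-point projection onto any closed set containing $w_1,\dots,w_m$. Matrices of bounded rank under the Frobenius norm are one example. In this generality $\sqrt2$ is optimal: take the set $\{(0,0),(1,1),(1,-1),(2,0)\}$, the target $(0,0)$ and the workers $(1,\pm1)$. Then $(2,0)$ is a nearest point to their mean, and equality holds.

## 4 Other Related Work

**Means and clustering.** The geometry behind Lemma 1 is classical. The lemma is a relative of the folklore fact that choosing $k$-means centers among the data points costs at most a factor 2 in squared error; see Bercea et al. (2018, Appendix C). Selecting a point at an obtuse angle from a center is familiar from core-sets for enclosing balls (Bădoiu et al., 2002). The projection of a mean onto a non-convex set is studied in statistics as the extrinsic mean (Bhattacharya & Patrangenaru, 2003). Our contribution is to use this geometry in place of (2) in the analysis of DINPS.

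**Distributed sparse learning.** Wang et al. (2017) analyze gradient-corrected local problems with an $\ell_1$ penalty. Tong et al. (2021) and Jeong et al. (2023) study federated methods that also truncate an average at the server, with different local updates and guarantees.

## 5 Conclusion

The main convergence theorem for DINPS does not depend on the fine structure of hard thresholding. For the aggregation step, it is enough that the workers return feasible points and that the master returns a feasible point nearest to their mean.

## References

Bădoiu, M., Har-Peled, S., and Indyk, P. Approximate clustering via core-sets. In *ACM Symposium on Theory of Computing*, 2002.

Bercea, I. O., Groß, M., Khuller, S., Kumar, A., Rösner, C., Schmidt, D. R., and Schmidt, M. On the cost of essentially fair clusterings. *arXiv:1811.10319*, 2018.

Bhattacharya, R. and Patrangenaru, V. Large sample theory of intrinsic and extrinsic sample means on manifolds. I. *Annals of Statistics*, 31(1):1–29, 2003.

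Jeong, H., Needell, D., and Qin, J. Federated gradient matching pursuit. *arXiv:2302.10755*, 2023.

Liu, B., Yuan, X.-T., Wang, L., Liu, Q., Huang, J., and Metaxas, D. N. Distributed inexact Newton-type pursuit for non-convex sparse learning. In *AISTATS*, PMLR 89:343–352, 2019.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. In *International Conference on Machine Learning*, 2014.

Shen, J. and Li, P. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18(1):7650–7691, 2017.

Tong, Q., Liang, G., Zhu, T., and Bi, J. Federated nonconvex sparse learning. *arXiv:2101.00052*, 2021.

Wang, J., Kolar, M., Srebro, N., and Zhang, T. Efficient distributed learning with sparsity. In *International Conference on Machine Learning*, 2017.

Zhao, Y.-B. and Luo, Z.-Q. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. *arXiv:2007.01451*, 2020.

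## Appendix A: Proof of Lemma 1

The numbers $\langle w_j-u,\,u-\bar w\rangle$ sum to zero, so one of them is nonnegative. Fix such a $j$. Since $w_j$ is $k$-sparse, $\|\mathrm H_k(u)-u\|\le\|w_j-u\|$. Hence

$$\tfrac12\|\mathrm H_k(u)-\bar w\|^2\le\|\mathrm H_k(u)-u\|^2+\|u-\bar w\|^2\le\|w_j-u\|^2+\|u-\bar w\|^2\le\|w_j-\bar w\|^2,$$

where the last step uses the choice of $j$. □

## Appendix B: Proof of Theorems 1 and 2

Write $\mu=\mu_{3k}$ and $\beta=\beta_{3k}$, with $\beta=0$ in Theorem 1. If $\beta>0$, let $R$ be the radius in (c). If $\beta=0$, let $R$ be any sufficiently large number. Since $21.45>5\times3.24$, the hypotheses of either theorem give

$$e_0\le R,\qquad 5\sigma\le(1-\theta)R,\qquad \epsilon\le\frac{\mu\sigma^2}4,\qquad \delta+\frac{(1+\eta)\beta R}2\le\frac{\theta\mu}{3.24}. \tag{6}$$

**One round.** Suppose that $e_{t-1}\le R$, and put $h=w^{(t-1)}-\bar w$. By Lemma 1 there is a worker $j$ whose error $d=w_j^{(t)}-\bar w$ satisfies

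$$e_t\le x:=\sqrt2\,\|d\|.$$

Let $G=F_j-\eta F$. The local guarantee $P_j(\bar w+d)\le P_j(\bar w)+\epsilon$ reads

$$F_j(\bar w+d)-F_j(\bar w)\le\epsilon+\langle\nabla G(\bar w+h),d\rangle.$$

The vector $d$ is $2k$-sparse, so restricted strong convexity gives

$$\begin{aligned}\frac{\mu x^2}4&\le F_j(\bar w+d)-F_j(\bar w)-\langle\nabla F_j(\bar w),d\rangle\\&\le\epsilon-\eta\langle\nabla F(\bar w),d\rangle+\langle\nabla G(\bar w+h)-\nabla G(\bar w),d\rangle.\end{aligned} \tag{7}$$

In the last line, the first term is at most $\mu\sigma^2/4$. The second is at most $\eta\|\nabla F(\bar w)\|_\infty\sqrt{2k}\,\|d\|=\mu\sigma x$.

For the third term, let $S$ be the union of the supports of $\bar w$, $w^{(t-1)}$ and $w_j^{(t)}$. Then $|S|\le3k$, both $h$ and $d$ are supported in $S$, and $G$ satisfies (3) on $S$ with constant $(1+\eta)\beta$. Also $\|\nabla^2G(\bar w)\|\le\delta$. The third term is therefore

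$$\int_0^1d^\top\nabla^2G(\bar w+\tau h)\,h\;\mathrm d\tau\le\Big(\delta+\frac{(1+\eta)\beta R}2\Big)e_{t-1}\|d\|\le\frac{\theta\mu}4\,e_{t-1}\,x,$$

by (6) and $3.24\sqrt2>4$. Thus (7) becomes

$$x^2\le\sigma^2+(4\sigma+\theta e_{t-1})\,x.$$

Either $x\le\sigma$, or we may divide by $x$ and use $\sigma^2/x\le\sigma$. In both cases

$$e_t\le x\le\theta e_{t-1}+5\sigma. \tag{8}$$

**Iteration.** By (6), the right side of (8) is at most $\theta R+(1-\theta)R=R$. Since $e_0\le R$, induction shows that (8) holds for every $t\ge1$. Summing the geometric series gives (4).

Finally, if $t\ge\frac1{1-\theta}\log(e_0/\sigma)$, then $\theta^te_0\le\exp(-(1-\theta)t)\,e_0\le\sigma$. So (4) gives $e_t\le6\sigma/(1-\theta)$, which is (5). □
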